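# A Direct Proof of Convergence for Basis Pursuit De-noising with Dynamic Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Charles and Rozell bounded the tracking error of basis pursuit de-noising with dynamic filtering (BPDN-DF) for sparse signals with Lipschitz dynamics, bounded disturbances and restricted isometry measurements. Their proof imports a static recovery theorem, which also supplies their constants. We give a short proof from the optimality equation that imports no recovery theorem. One inner product gives the bound for all positive parameter values, with explicit constants that depend on the weight of the dynamics term. When the $\ell_1$ penalty is large enough relative to the disturbances and the modified isometry parameter is at most $1/\sqrt2$, one further argument gives constants that depend on that parameter alone. The original statement has no such condition, but we show that for undersampled measurements some condition is necessary for constants of this second kind.**

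***Index Terms*—sparse signals, dynamic filtering, convergence, restricted isometry**

## I. Introduction

Many tracking problems involve a signal that is both sparse and partly predictable from its past. A standard model is

$$x_n=f(x_{n-1})+\nu_n,\qquad y_n=\Phi x_n+\epsilon_n,\qquad x_n=\Psi a_n. \tag{1}$$

Here $f:\mathbb R^N\to\mathbb R^N$ is known, $\nu_n$ is the innovation and $\epsilon_n$ is the measurement error. The matrix $\Phi\in\mathbb R^{M\times N}$ may vary with $n$, the basis $\Psi\in\mathbb R^{N\times N}$ is orthonormal, and $a_n$ has at most $K\ge1$ non-zero entries.

BPDN-DF estimates $a_n$ by penalizing measurement misfit, the $\ell_1$ norm and the distance from a prediction. Charles and Rozell [1, Theorem III.1] bounded its error by a geometric term plus a steady-state term. They stack the measurements and the prediction into one system, compute its isometry constant and its effective noise, and then invoke a static recovery theorem [2], [3]. Most of the work lies in that theorem.

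This paper proves the same bound directly. The whole argument, including what replaces the static theorem, consists of two short computations with the optimality equation. It needs no stacked system, no analysis of an iterative solver and no decomposition of the error into sorted blocks.

The constants need some care. In [1] they are left unspecified, and the static theorems cited for them have hypotheses that the statement in [1] omits. We therefore cover three readings:

- Theorem III.1(a) gives explicit constants with no additional hypothesis.
- Theorem III.1(b) gives constants that depend only on the modified isometry parameter. It assumes a condition on the penalty that is weaker than the one inherited from [2, Theorem 2]. Section IV shows that such a condition cannot be dropped.
- Corollary III.2 gives the bound for any constants with which the static estimate holds for all noise vectors, which is the form in which [1] quotes it.

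## II. Background

### A. Sparse approximation

Write $A=\Phi\Psi$, and let $\|\cdot\|$ be the Euclidean norm. We say that $A$ satisfies RIP$(2K,\delta)$, with $0\le\delta<1$, if

$$(1-\delta)\|h\|^2\le\|Ah\|^2\le(1+\delta)\|h\|^2 \tag{2}$$

for all $2K$-sparse $h$. This is the normalization under which the theorem of [1] is derived. For a set $\Gamma$ of at most $2K$ columns, it gives the operator norm bounds $\|I-A_\Gamma^TA_\Gamma\|\le\delta$ and $\|A_\Gamma\|\le\sqrt{1+\delta}$.

Given $y=Aa+\epsilon$, static BPDN returns a minimizer $\widehat a$ of $\|y-Ab\|^2+\gamma\|b\|_1$ over $b$. The static bound used in [1] is

$$\|\widehat a-a\|\le C_1\|\epsilon\|+C_2\gamma\sqrt q, \tag{3}$$

with $q$ proportional to $K$. Both sources for it require $\gamma$ to be large relative to the noise. In particular, the static terms of [2, Theorem 2], which assumes the RIP of order $K+q$, have $C_1=\sqrt{1+\delta}/(1-\delta)$ and $C_2=1/(2(1-\delta))$. For a noise bound $\sigma\ge\|\epsilon\|$, the hypotheses of that theorem imply

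$$\sqrt{1+\delta}\,\sigma\le(1-2\delta)\,\gamma\sqrt q/2. \tag{4}$$

Its proof follows a differential equation through its switching times.

The sharp recovery threshold $1/\sqrt2$ for the RIP of order $2K$ is due to Cai and Zhang [5]. It was extended to penalized estimators in [6], [7], through estimates on the head and tail of the error. We instead show that the error is itself sparse. Bounds on the number of falsely selected coordinates have precedents in [2], [8], [9, Section 8] and [10].

Our proof also borrows three familiar ideas. Pairing the optimality equation with the error is a form of the basic inequality for the Lasso [11]. Identifying the solution through a restricted problem is the idea of the primal-dual witness method [12]. The global optimality of a restricted minimizer that does not reach its size limit is known from low-rank optimization [13], and [7] discusses the sparse analogue. The step we have not found in earlier work is the computation in Section III-B, which shows that the limit is not reached.

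### B. Sparsity based dynamic filtering

Error bounds for related recursive estimators appear in [14], [15]. The closest work after [1] is that of Charles, Balavoine and Rozell [4], who analyze BPDN-DF through the iterates of a soft-thresholding solver. In the notation below, they obtain the rate $\kappa f^*/(1+\kappa-\delta)$. They assume the RIP of order $K+2q$, a bound on the signal norm and a condition on the parameters. Under the hypotheses of Theorem III.1(b), our one-step estimate has the same rate.

### C. Basis pursuit de-noising with dynamic filtering

Starting from any $\widehat a_0$, BPDN-DF computes

$$\widehat a_n=\arg\min_b\ \|y_n-\Phi\Psi b\|^2+\gamma\|b\|_1+\kappa\|\Psi b-f(\Psi\widehat a_{n-1})\|^2. \tag{5}$$

For $\kappa>0$ the objective is strongly convex, so the minimizer exists and is unique. We write $e_n=\widehat a_n-a_n$ for the error and $\widetilde\delta=\delta/(1+\kappa)$ for the modified isometry parameter.

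## III. Convergence of BPDN-DF

The main result is the bound of [1] with its constants made explicit.

**Theorem III.1.** *In model (1), let $\Phi\Psi$ satisfy RIP$(2K,\delta)$ at each time, let $f$ be $f^*$-Lipschitz, and let $\|\epsilon_n\|\le\overline\epsilon$ and $\|\nu_n\|\le\overline\nu$ for all $n$. Let $\gamma,\kappa>0$. Then*

$$\|e_n\|\le r_n:=\beta^n\Big(\|e_0\|-\frac{\alpha}{1-\beta}\Big)+\frac{\alpha}{1-\beta}, \tag{6}$$

*where $r_n$ means $\|e_0\|+n\alpha$ if $\beta=1$, and*

$$\alpha=\frac{C_1\overline\epsilon}{\sqrt{1+\kappa}}+C_1\sqrt{\frac{\kappa}{1+\kappa}}\,\overline\nu+\frac{C_2\gamma\sqrt q}{1+\kappa},\qquad \beta=C_1\sqrt{\frac{\kappa}{1+\kappa}}\,f^*.$$

*The constants are $q=K$, $C_1=1/\sqrt\mu$ and $C_2=1/(2\mu)$, with either of the following choices.*

*(a) $\mu=\kappa/(1+\kappa)$, with no further assumption.*

*(b) $\mu=1-\widetilde\delta$, provided that for $0\le j<n$,*

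$$\sqrt{1+\delta}\,\overline\epsilon+\kappa(\overline\nu+f^*r_j)\le\tau\,\frac{\gamma\sqrt K}{2},\qquad \tau:=\sqrt{1-\widetilde\delta^{\,2}}-\widetilde\delta. \tag{7}$$

In case (a) the rate is $\beta=f^*$, so contractive dynamics give a stable filter for all $\gamma$ and $\kappa$. In case (b) we have $\beta<1$ exactly when $\kappa((f^*)^2-1)<1-\delta$, which also permits expansive dynamics.

Condition (7) involves only the parameters and the initial error, and it requires $\widetilde\delta\le1/\sqrt2$. When $\beta<1$, it suffices to check it once with $r_j$ replaced by $\max\{\|e_0\|,\alpha/(1-\beta)\}$. For example, suppose that $\sqrt{1+\delta}\,\overline\epsilon<(\sqrt{1-\delta^2}-\delta)\gamma\sqrt K/2$. Then for any $f^*$, $\overline\nu$ and $e_0$, every sufficiently small $\kappa$ gives $\beta<1$ and satisfies (7) at all times.

We prove the theorem by induction, using $r_0=\|e_0\|$ and $r_n=\beta r_{n-1}+\alpha$. Assume $\|e_{n-1}\|\le r_{n-1}$, and drop the subscript $n$ from $a_n$, $e_n$ and $\epsilon_n$. By (1) and the Lipschitz property, the prediction error $d=\Psi^Tf(\Psi\widehat a_{n-1})-a$ satisfies

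$$\|d\|\le D:=\overline\nu+f^*r_{n-1}.$$

Let $S$ be the support of $a$, and put

$$\lambda=\gamma/2,\qquad H=A^TA+\kappa I,\qquad g=A^T\epsilon+\kappa d.$$

Substituting $b=a+h$ in (5) shows that $e$ is the unique minimizer of

$$J(h)=\tfrac12\langle h,Hh\rangle-\langle g,h\rangle+\lambda\|a+h\|_1.$$

A vector $h$ minimizes $J$ along coordinate $i$ exactly when

$$(Hh)_i=g_i-\lambda z_i \tag{8}$$

for some $z_i\in[-1,1]$ that equals $\operatorname{sign}(a_i+h_i)$ if $a_i+h_i\ne0$. If (8) holds for every $i$, then $0\in\partial J(h)$ and so $h=e$. Outside $S$ we have $z_ih_i=|h_i|$, and therefore

$$\langle z,h\rangle\ge\|h_{S^c}\|_1-\|z_S\|\,\|h\|,\qquad \|z_S\|\le\sqrt K. \tag{9}$$

### A. The error after one step

Suppose that $m\ge\kappa$ satisfies $E^2:=\langle e,He\rangle\ge m\|e\|^2$. Then $\|Ae\|\le E$ and $\|e\|\le E/\sqrt m$. Taking the inner product of (8) with $e$ and using (9),

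$$E^2=\langle\epsilon,Ae\rangle+\kappa\langle d,e\rangle-\lambda\langle z,e\rangle\le E\Big(\overline\epsilon+\frac{\kappa D+\lambda\sqrt K}{\sqrt m}\Big).$$

Since $\kappa/m\le1$, it follows that

$$\|e\|\le\frac{\overline\epsilon}{\sqrt m}+\frac{\kappa D+\lambda\sqrt K}{m}\le\frac{\overline\epsilon+\sqrt\kappa\,D}{\sqrt m}+\frac{\lambda\sqrt K}{m}. \tag{10}$$

For $m=(1+\kappa)\mu$, the right side equals $\beta r_{n-1}+\alpha=r_n$. The value $m=\kappa$ is always allowed, which proves (a).

By (2), the value $m=1+\kappa-\delta$ is allowed whenever $e$ is $2K$-sparse. To prove (b), it remains to show that (7) forces this.

### B. The error is sparse

Let $h$ minimize $J$ among the vectors with at most $K$ non-zero entries outside $S$. It exists because this set is closed and $J$ is continuous and coercive. If $h$ has fewer than $K$ such entries, then any single coordinate can be varied within the set. So (8) holds for every $i$, and $e=h$ is $2K$-sparse.

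Suppose instead that $h$ has exactly $K$ such entries, and let $\Gamma=S\cup\operatorname{supp}h$, so that $|\Gamma|\le2K$. The coordinates in $\Gamma$ can still be varied, so (8) holds on $\Gamma$. Set $z=0$ off $\Gamma$ and $v=(1+\kappa)h+\lambda z$. Then (8) reads $v_\Gamma=(I-A_\Gamma^TA_\Gamma)h_\Gamma+g_\Gamma$. By the RIP and (7),

$$\|v\|\le\delta\|h\|+\sqrt{1+\delta}\,\overline\epsilon+\kappa D\le\delta\|h\|+\tau\lambda\sqrt K.$$

On the other hand, put $t=(1+\kappa)\|h\|$ and $s=\lambda\|z_S\|\le\lambda\sqrt K$. We have $\|z\|^2=\|z_S\|^2+K$ and $h_{S^c}\ne0$, so expanding $\|v\|^2$ and using (9) gives

$$\|v\|^2>(t-s)^2+\lambda^2K.$$

The Cauchy–Schwarz inequality with the unit vector $\big(\widetilde\delta,\sqrt{1-\widetilde\delta^{\,2}}\big)$ now yields

$$\|v\|>\widetilde\delta\,(t-s)+\sqrt{1-\widetilde\delta^{\,2}}\,\lambda\sqrt K\ge\delta\|h\|+\tau\lambda\sqrt K.$$

The two bounds on $\|v\|$ contradict each other. This completes the proof of Theorem III.1. ∎

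### C. Relation to the original constants

The constants in [1] are those of (3) for the penalty $\gamma/(1+\kappa)$ and the stacked matrix

$$B=\frac1{\sqrt{1+\kappa}}\begin{bmatrix}A\\ \sqrt\kappa\,\Psi\end{bmatrix},\qquad B^TB=\frac H{1+\kappa}.$$

First suppose that they are taken from [2, Theorem 2] with $q=K$ and parameter $\widetilde\delta$. Case (b) then has the same $C_2$ and a $C_1$ that is no larger. With the noise bound $\sigma=(\overline\epsilon+\sqrt\kappa D)/\sqrt{1+\kappa}$ from [1], the requirement (4) becomes

$$\sqrt{1+\kappa+\delta}\,(\overline\epsilon+\sqrt\kappa D)\le(1-2\widetilde\delta)\,\gamma\sqrt K/2.$$

This implies (7), because $1-2\widetilde\delta\le\tau$. So case (b) applies whenever that theorem justifies the argument of [1]. Other static results, such as [3], [6], [7], lead to variants of (6) under other side conditions, and we do not claim to reproduce each variant.

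Next suppose that (3) is used with no side condition, as it is written in [1]. The computation of Section III-A covers this reading too. It also improves $C_2$ in case (a).

**Corollary III.2.** *Under the hypotheses of Theorem III.1, and without (7), the bound (6) holds for each of the following choices.*

*(i) $q=K$, $C_1=\sqrt{(1+\kappa)/\kappa}$ and $C_2=1/(2(1-\widetilde\delta))$, provided that $\widetilde\delta\le1/\sqrt2$.*

*(ii) Any $C_1,C_2,q$ such that, at each time, (3) holds for the matrix $B$ and penalty $\gamma/(1+\kappa)$, for all $K$-sparse signals and all noise vectors.*

*Proof.* We use the same induction. Let $e^\circ,z^\circ$ solve (8) with $g=0$, and let $m\ge\kappa$ be the least eigenvalue of $H$. Then $H(e-e^\circ)=g-\lambda(z-z^\circ)$, and $\langle z-z^\circ,e-e^\circ\rangle\ge0$ because the subdifferential of $|\cdot|$ is monotone. The computation of Section III-A, applied to $e-e^\circ$, gives

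$$\|e\|\le\frac{\overline\epsilon+\sqrt\kappa\,D}{\sqrt m}+\|e^\circ\|.$$

It therefore suffices to check that $C_1\ge\sqrt{(1+\kappa)/m}$ and $\|e^\circ\|\le C_2\gamma\sqrt q/(1+\kappa)$.

In (i), the first inequality follows from $m\ge\kappa$. The second follows from Sections III-A and III-B with $\overline\epsilon=D=0$, since $\tau\ge0$.

In (ii), the second inequality is (3) with zero noise. For the first, let $u$ be a unit eigenvector of $H$ for $m$, and take the noise vector $cBu$ with $c>0$. Its norm is $c\sqrt{m/(1+\kappa)}$. It corresponds to $g=cHu$, so by (8) the error is $cu-\lambda H^{-1}z$ with $\|z\|\le\sqrt N$. Letting $c\to\infty$ in (3) gives the claim. ∎

## IV. Examples

### A. The rate in case (a) cannot be improved

Fix any $\Phi$ with $M<N$ and any $\gamma,\kappa,f^*>0$. Take $f(x)=f^*x$ and $x_n=0$, with no noise or innovation. Let $P$ be the orthogonal projection onto $\ker A$. Applying $P$ to (8) gives $\kappa Pe_n=\kappa f^*Pe_{n-1}-\lambda Pz$, and hence

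$$\|Pe_n\|\ge f^*\|Pe_{n-1}\|-\lambda\sqrt N/\kappa.$$

Take $e_0\in\ker A$ with $\|e_0\|\to\infty$. We see that if (6) holds for every initial estimate with fixed constants, then $\beta\ge f^*$, that is, $C_1\ge\sqrt{(1+\kappa)/\kappa}$. This is the value in case (a). Moreover, if $f^*>1$ and $\|Pe_0\|>\lambda\sqrt N/(\kappa(f^*-1))$, the error grows geometrically.

The lower bound on $C_1$ tends to infinity as $\kappa\to0$. Meanwhile $\widetilde\delta$ can be held fixed, by taking a matrix with RIP$(2K,\widetilde\delta)$ and setting $\delta=(1+\kappa)\widetilde\delta$. So the statement in [1] is false if it is read as holding with no side condition and with $C_1$ depending only on $K$ and $\widetilde\delta$.

### B. The constants in case (b) are attained by static BPDN

Let $u=K^{-1/2}(1,\dots,1,0,\dots,0)^T$ have $K$ non-zero entries. The square matrix $(I-\widetilde\delta uu^T)^{1/2}$ satisfies RIP$(2K,\widetilde\delta)$. Consider static BPDN with this matrix, penalty $\gamma'>0$, noise $-\sigma u$ with $\sigma\ge0$, and signal $cu$ with $c$ sufficiently large. The optimality equation holds with $z=\sqrt K u$ and

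$$\widehat a-a=-\Big(\frac{\sigma}{\sqrt{1-\widetilde\delta}}+\frac{\gamma'\sqrt K}{2(1-\widetilde\delta)}\Big)u.$$

This is equality in (3) with the constants of case (b), for every $\sigma$ and $\gamma'$. No static bound that holds for all $K$-sparse signals and all matrices with this RIP parameter can have a smaller right side.

## V. Conclusions

The BPDN-DF error bound of Charles and Rozell follows from the optimality equation without a separate recovery theorem. The curvature of the dynamics term gives the bound for all parameters at the rate $f^*$, which is the best rate valid for all initial estimates when $M<N$. Under condition (7) the error is $2K$-sparse, so the RIP adds curvature and the same computation gives constants that depend only on $\widetilde\delta$. Both results are worst-case bounds, and we do not address the gap from average performance reported in [1].
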